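# When Does Equalized Odds Recover More From Biased Data Than Equal Opportunity?

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximizing accuracy on biased data under a fairness constraint can return the Bayes optimal classifier of the unbiased distribution. For under-representation of a single group, Blum & Stangl [2] found that equal opportunity and equalized odds achieve this under identical conditions, so constraining false positive rates appears to add nothing. We ask whether this persists when the bias depends on $k$ sensitive attributes and the constraints have order $d$, that is, they cover only intersections of at most $d$ attributes.

It does not. We show that recovery by equal opportunity amounts to approximating the bias by a *polynomial* of degree $d$, and recovery by equalized odds to approximating it by a *rational function* of degree $d$. Under a strong enough bias against the union of $k$ groups, equal opportunity needs order $\Theta(\sqrt k)$, while equalized odds needs order $1$. We then determine both orders, with leading constants, for the bias pipelines of Sharma & Deshpande [13] when each stage acts on a different attribute. If stage $j$ has strength $\alpha_j\in[0,1)$, the orders are asymptotically $\sum_j\alpha_j$ and $\frac1\pi\sum_j\arcsin\alpha_j$.

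## 1 Introduction

Fairness constraints can correct biased training data. Blum & Stangl [2] prove this for equal opportunity under i.i.d. label noise. Sharma & Deshpande [13] observe that the bias acts on the regression function as a linear fractional transformation, and use this to treat Massart noise and multi-stage pipelines. Both papers have one binary sensitive attribute. There, equalized odds has no advantage: it matches equal opportunity under under-representation and fails under label bias [2].

With $k$ attributes there are $2^k$ intersections, usually too many to constrain separately. A learner can constrain the individual attributes, then the pairs, and so on. It can also constrain a second error rate on the same groups. Raising the order to $d$ takes about $\binom{k}{\le d}$ constraints, whereas adding the second rate only doubles their number. *Can constraints on false positive rates substitute for constraints on deeper intersections?*

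We answer this for under-representation bias. The bias divides the odds of a positive label by a factor $c(a)$ that depends on the attributes $a$. Lagrange multipliers for true positive rates multiply the odds by a polynomial in $a$, and multipliers for false positive rates divide them by another polynomial. The second rate therefore supplies a denominator, which can save exponentially many constraints. Our results are organized as follows.

- Section 3 describes the bias models and the constraints.
- Section 4 gives necessary and sufficient conditions for recovery at each order (Theorem 1).
- Section 5 treats bias against a Boolean combination of the attributes. The two recovery orders are its approximate degree and its rational approximate degree, up to constants (Theorem 3). This gives separations of $1$ against $\sqrt k$, and $\log k$ against $k$.
- Section 6 contains our main technical result, the asymptotically exact orders for pipelines (Theorem 6). Equalized odds lowers the order by a factor between $2$ and $\pi$. This rests on sharp bounds for approximating product functions on the Boolean cube (Theorem 7).
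- Section 7 shows that the separation for unions survives approximate constraints and approximate recovery (Theorem 8).

## 2 Related Work

The closest results are the recovery theorems of [2, 13]. Without label bias, their conditions for i.i.d. and Massart noise are the case $k=1$ of Corollary 2. Both fairness notions are due to Hardt et al. [6]. Kearns et al. [7] show that marginal fairness need not extend to subgroups. The Lagrangian description of optimal fair classifiers for overlapping groups is known [17, 18], and the sufficiency half of Theorem 1 uses that idea. Diana & Tolbert [4] correct multiplicative intersectional under-representation using an additional unbiased sample. Mehrotra et al. [8] show that non-intersectional quotas cannot fully undo multiplicative bias in subset selection. None of these works determines the order of constraints needed for recovery.

The advantage of rational over polynomial approximation goes back to Newman [9]. The Boolean degree bounds in Section 5 are from [10, 11, 14, 15]; our contribution there is their connection to recovery.

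On a real interval, additive approximation of exponentials is studied in [1], and relative approximation belongs to the theory of varying weights [16]. Borwein, Rakhmanov & Saff [3] and Rakhmanov, Saff & Simeonov [12] show that $2\pi$ is the critical interval length for relative approximation of $e^{nx}$ by rational functions of degree $n$. Their constant is the weak-bias limit of ours. To our knowledge, the formulas of Theorem 7, for multivariate approximants on the cube and arbitrary unequal strengths, are new. Our rational upper bound adapts their potential-theoretic approach, together with the saturated regions of constrained equilibrium problems [5].

## 3 Data Bias Models & Fair Classification

Let $(X,A,Y)\sim D$, with $A\in\{0,1\}^k$ and $Y\in\{0,1\}$. We call the values of $A$ *cells* and assume that its law $\mu$ has full support. Write $\eta(x,a)=\Pr(Y=1\mid X=x,A=a)$ and $h^*=\mathbb I(\eta\ge1/2)$. Fix $\delta\in(0,1/2)$ and put $K=(1-\delta)/\delta$.

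We assume *Massart noise*: $\eta\notin(\delta,1-\delta)$. The noise is *i.i.d.* if $\eta\in\{\delta,1-\delta\}$. We also assume that $h^*$ takes both values with positive probability and that $(h^*(X,A),Y)$ is independent of $A$. Thus the cells have equal base rates, and $h^*$ has the same error rates on all of them. With i.i.d. noise, this is the distribution of [2] with $2^k$ groups.

### 3.1 Under-Representation with Several Attributes

Positive and negative examples in cell $a$ survive with probabilities $\beta_p(a),\beta_n(a)\in(0,1]$. The survivors have distribution $\tilde D$, with regression function

$$\tilde\eta=\frac{\eta}{(1-c(a))\eta+c(a)},\qquad c(a)=\frac{\beta_n(a)}{\beta_p(a)}.$$

We exclude label flips, under which $h^*$ generally violates equalized odds on $\tilde D$ [2].

**Example 1 (a composite group).** Let $g:\{0,1\}^k\to\{0,1\}$ be nonconstant. Cells with $g(a)=0$ are unbiased. The others share one pair of survival probabilities, with ratio $c_0$.

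**Example 2 (first applicable bias).** Each group $\{a_j=1\}$ has its own survival probabilities, with ratio $c_j$. A cell receives those of the first group that contains it, and cell $0$ is unbiased. For instance, the groups may be listed from the harshest bias to the mildest.

**Example 3 (a pipeline).** As in [13, Section 7], stages with parameters $(\beta_{p,j},\beta_{n,j})$ are applied in succession, but now stage $j$ acts on $\{a_j=1\}$. Then $c(a)=\prod_jc_j^{a_j}$, where $c_j=\beta_{n,j}/\beta_{p,j}$.

All expectations below are under $D$. Define

$$s=\frac{\mathrm E\beta_p(A)}{\mathrm E\beta_n(A)},\qquad \kappa=K\min(s,1/s).$$

For one biased group and $k=1$, the condition $\kappa>1$ is the pair of recovery inequalities in [2, 13] with $\nu=0$. If cell $0$ is unbiased, then $\kappa\ge K\mu(0)$, however severe the bias is elsewhere.

### 3.2 Constraints of Order $d$

Classifiers may be randomized, so $h(x,a)\in[0,1]$. A classifier satisfies *equal opportunity of order $d$* if, on $\tilde D$, every group obtained by fixing at most $d$ attributes has the same true positive rate. *Equalized odds of order $d$* requires this of the false positive rate too. The classifier $h^*$ satisfies both at every order.

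A constraint *recovers* $h^*$ if $h^*$ is, up to null sets, the unique feasible classifier of maximum accuracy on $\tilde D$. Recovery then also holds within any hypothesis class containing $h^*$. Let $d_{EO}$ and $d_{Odds}$ be the least orders at which the two constraints recover $h^*$.

## 4 Recovering the Optimal Classifier with Constraints of a Given Order

**Theorem 1.** *Equalized odds of order $d$ recovers $h^*$ if there are polynomials $u,v$ of degree at most $d$ with*

$$\mathrm E[u\beta_p]=\mathrm E\beta_p,\qquad \mathrm E[v\beta_n]=\mathrm E\beta_n,\tag{1}$$

$$v\beta_n/K<u\beta_p<Kv\beta_n\quad\text{on every cell}.\tag{2}$$

*Equal opportunity of order $d$ recovers $h^*$ if this holds with $v\equiv1$. Under i.i.d. noise, both conditions are also necessary.*

For $\lambda>1$, let $\operatorname{rdeg}_\lambda(c)$ be the least $d$ for which there are polynomials $u,v$ of degree at most $d$ with $v>0$ and $c\le u/v\le\lambda c$ on the cube. Define $\deg_\lambda(c)$ in the same way with $v\equiv1$.

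**Corollary 2.** *If $1<\lambda<\kappa$, then*

$$d_{EO}\le\deg_\lambda(c)\le k,\qquad d_{Odds}\le\operatorname{rdeg}_\lambda(c).$$

*Under i.i.d. noise, neither constraint recovers $h^*$ at any order if $\kappa\le1$. If $\kappa>1$, then*

$$d_{EO}\ge\deg_{K^2}(c),\qquad d_{Odds}\ge\operatorname{rdeg}_{K^2}(c).$$

The proofs are in Appendix A.1. At full order the two constraints succeed on the same region $\kappa>1$, which explains why a single attribute cannot distinguish them.

In Sections 5 and 6 we assume i.i.d. noise and $\kappa>1$. All upper bounds also hold under Massart noise. Implied constants may depend on $\delta$ and on a lower bound for $\kappa-1$, but not otherwise on $k$ or $D$.

## 5 Recovering from Bias Against a Composite Group

Let $\operatorname{adeg}(g)$ be the least degree of a polynomial within $1/3$ of $g$ on the cube. Let $\operatorname{ardeg}(g)$ be the corresponding degree for rational functions with positive denominator.

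**Theorem 3.** *In Example 1, fix $c_0$ with $\max(c_0,1/c_0)>K^2$. For every $g$,*

$$d_{EO}=\Theta(\operatorname{adeg}(g)),\qquad d_{Odds}=\Theta(\operatorname{ardeg}(g)),$$

*with constants that may also depend on $c_0$.*

**Corollary 4.** *Under the same assumptions, the recovery orders are as follows.*

| Underprivileged population | $d_{EO}$ | $d_{Odds}$ |
|---|---|---|
| Members of at least one of the $k$ groups | $\Theta(\sqrt k)$ | $1$ |
| Members of a majority of the groups | $\Theta(k)$ | $\Theta(\log k)$ |
| A suitable constant-width DNF, for any fixed $\epsilon>0$ | $\Omega(k^{1-\epsilon})$ | $O_\epsilon(1)$ |

In the first row, $2k$ linear constraints on the two error rates suffice. Raising the order of equal opportunity instead takes $k^{\Theta(\sqrt k)}$ independent constraints. The groups need not even share their bias parameters.

**Proposition 5.** *In Example 2, equalized odds of order $1$ recovers $h^*$, for any $c_1,\dots,c_k$.*

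Appendix A.2 contains the proofs.

## 6 Recovering from a Data Bias Pipeline

### 6.1 Sharp Recovery Orders

When biases compound, a denominator still helps, but by a bounded factor. In Example 3, define

$$\alpha_j=\frac{|\beta_{n,j}-\beta_{p,j}|}{\beta_{n,j}+\beta_{p,j}}=\frac{|c_j-1|}{c_j+1},\qquad S=\sum_{j}\alpha_j,\qquad R=\frac1\pi\sum_{j}\arcsin\alpha_j .$$

**Theorem 6.** *For every pipeline,*

$$d_{EO}=S+O(1+S^{1/3}),\qquad R-O(\log(2+R))\le d_{Odds}\le(1+o(1))R,$$

*where $o(1)\to0$ as $R\to\infty$. The error terms are uniform in the number of stages and their parameters.*

For example, suppose that each stage keeps all negatives and a third of the positives in its group. Then equal opportunity needs order about $k/2$, and equalized odds about $k/6$. In general $2\le S/R\le\pi$. The ratio approaches $2$ for severe stages and $\pi$ for mild ones.

Theorem 6 follows from Corollary 2 and the next result, proved in Appendix A.3.

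**Theorem 7.** *Fix $\lambda>1$ and let $c(a)=\prod_jc_j^{a_j}$, with arbitrary $c_j>0$. With error terms depending only on $\lambda$:*

1. $\deg_\lambda(c)=S+O(1+S^{1/3})$.
2. $\operatorname{rdeg}_\lambda(c)\ge R-O(\log(2+R))$.
3. $\operatorname{rdeg}_\lambda(c)\le(1+o(1))R$ *as* $R\to\infty$.

### 6.2 Proof Sketches

We attach to stage $j$ a linear fractional map of the unit disc whose derivative at $1$ is $\alpha_j$. Smoothly truncating the power series of a product of these maps gives a polynomial of degree about $S$. A similar truncation gives a matching dual witness.

For the rational lower bound, we turn $u$ and $v$ into two analytic functions on the disc, each with a zero of order $k-d$. Positivity fixes the phase of the first on the upper semicircle and of the second on the lower one. We combine them so that each dominates where its phase is known, and count zeros by the argument principle. For the upper bound, we place zeros and poles according to an explicit density whose potential is linear on an interval.

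## 7 Approximate Constraints & Approximate Recovery

Following [7], we weight violations by group size. Call $h$ an *$\epsilon$-solution* of order-1 equalized odds if two conditions hold on $\tilde D$. First, its accuracy is at least that of $h^*$ minus $\epsilon$. Second, for every $j$ and $y$, its acceptance rates on $\{A_j=1,Y=y\}$ and $\{Y=y\}$ differ by at most $\epsilon/\Pr_{\tilde D}(A_j=1,Y=y)$.

**Theorem 8.** *In Example 1, let $g=\mathrm{OR}$, and fix survival probabilities with $\max(c_0,1/c_0)>K^2$. The constants below may depend on them.*

1. *Under Massart noise with $\kappa>1$, every $\epsilon$-solution has excess error $O(k\epsilon)$ on $D$.*
2. *There is a constant $\gamma>0$ such that, for all large $k$, some $D$ with i.i.d. noise and $\kappa\ge\sqrt K$ has the following property. At every order $d\le\gamma\sqrt k$, every optimal equal opportunity classifier on $\tilde D$ has excess error at least $\gamma$ on $D$.*

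The proof is in Appendix A.4. We do not claim the same tolerance for the other examples.

## 8 Impact Statement

Constraining both error rates on coarse groups can correct biases for which one error rate would require very fine groups. This conclusion assumes equal base rates, a fair Bayes optimal classifier and correct labels, none of which should be taken for granted in applications. Theorem 6 concerns exact recovery on every cell, however rare. Lower orders may give small average error for a particular population.

## A Proofs

### A.1 Proofs for Section 4

**Proof of Theorem 1.** Put $f=h-h^*$. The accuracy of $h$ minus that of $h^*$ on $\tilde D$, multiplied by the overall survival probability, is

$$\operatorname{gain}(h)=\mathrm E\big[f\,(\beta_pY-\beta_n(1-Y))\big].$$

The group indicators of order at most $d$ span the polynomials of degree at most $d$. Since $(h^*,Y)$ is independent of $A$, equal opportunity of order $d$ is equivalent to

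$$\mathrm E[f\beta_pY\,p(A)]=0\quad\text{whenever }\deg p\le d\text{ and }\mathrm E[\beta_p\,p]=0.\tag{3}$$

The false positive constraints have the same form, with $\beta_n$ and $1-Y$.

*Sufficiency.* Apply these identities to $u-1$ and $v-1$. Every feasible $h$ satisfies

$$\operatorname{gain}(h)=\mathrm E\big[f\,(u\beta_p\eta-v\beta_n(1-\eta))\big].\tag{4}$$

Since $K>1$, (2) forces $u,v>0$. It also makes the factor multiplying $f$ positive when $\eta\ge1-\delta$, where $f\le0$, and negative when $\eta\le\delta$, where $f\ge0$. So the gain is negative unless $f=0$ almost surely. If $v\equiv1$, only (3) was used.

*Necessity.* The pairs of functions $(u,v)$ satisfying (2) form an open convex cone. Suppose it misses the affine space $\mathcal L$ of polynomial pairs of degree at most $d$ satisfying (1), where we also require $v\equiv1$ for equal opportunity. Separation gives a nonzero functional

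$$\ell(u,v)=\mathrm E[x(A)\beta_pu-y(A)\beta_nv]$$

that is nonpositive on the closed cone and is a nonnegative constant on $\mathcal L$. Test it on pairs supported on one cell, with $(u\beta_p,v\beta_n)$ equal to $(1-\delta,\delta)$ or $(\delta,1-\delta)$. This gives, on every cell,

$$f_1:=\frac{(1-\delta)x-\delta y}{1-2\delta}\le0,\qquad f_0:=\frac{(1-\delta)y-\delta x}{1-2\delta}\ge0 .$$

For small $t>0$ there is therefore a classifier $h\ne h^*$ with $\mathrm E[f\,\mathbb I(h^*=b)\mid A]=tf_b$ for $b=0,1$. Under i.i.d. noise, $\mathrm E[fY\mid A]=tx$ and $\mathrm E[f(1-Y)\mid A]=ty$. Constancy of $\ell$ on $\mathcal L$ says exactly that $h$ is feasible. Finally, $\operatorname{gain}(h)=t\,\ell(1,1)\ge0$, so recovery fails. ∎

**Proof of Corollary 2.** Given $c\le u/v\le\lambda c$, rescale $u$ and $v$ to satisfy (1). The ratio $u\beta_p/(v\beta_n)$ varies by a factor of at most $\lambda$, and its mean with weights $\mu v\beta_n$ is $s$. It thus lies in $[s/\lambda,s\lambda]\subset(1/K,K)$, which is (2).

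Conversely, taking expectations in (2) and using (1) gives $\kappa>1$. Also, (2) gives $v>0$ and $c<Ku/v<K^2c$. ∎

### A.2 Proofs for Section 5

**Proof of Theorem 3.** Take $\lambda=\sqrt\kappa$. By Weierstrass's theorem, some fixed univariate polynomial maps $[-\frac13,\frac13]$ into $[1,\lambda]$ and $[\frac23,\frac43]$ into $[c_0,\lambda c_0]$. Composing it with an approximant of $g$ multiplies the degree by a constant and keeps the denominator positive. Corollary 2 gives the upper bounds.

For any fixed $1<\lambda'<\max(c_0,1/c_0)$, the intervals $[1,\lambda']$ and $[c_0,\lambda'c_0]$ are disjoint. A fixed polynomial maps them into $[-\frac13,\frac13]$ and $[\frac23,\frac43]$, respectively. Hence

$$\deg_{\lambda'}(c)=\Omega(\operatorname{adeg}g),\qquad\operatorname{rdeg}_{\lambda'}(c)=\Omega(\operatorname{ardeg}g).\tag{5}$$

Take $\lambda'=K^2$ and apply Corollary 2. ∎

**Proof of Corollary 4.** We use these published bounds:

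- $\operatorname{adeg}(\mathrm{OR})=\Theta(\sqrt k)$ [10].
- $\operatorname{adeg}(\mathrm{MAJ})=\Theta(k)$ [11] and $\operatorname{ardeg}(\mathrm{MAJ})=\Theta(\log k)$ [14, Theorem 1.7 and (2.2)].
- For each $\epsilon>0$, some constant-width DNFs have approximate degree $\Omega(k^{1-\epsilon})$ [15].

If $N(a)$ counts the satisfied terms of a DNF, the standard approximant $(t+c_0N)/(t+N)$ tends to $c$ as $t\downarrow0$. So $d_{Odds}$ is at most the width, which is $1$ for OR. Order $0$ fails by Corollary 2, because $c$ varies by a factor greater than $K^2$. ∎

**Proof of Proposition 5.** Let $u=t^{k+1}+\sum_jt^jc_ja_j$ and $v=t^{k+1}+\sum_jt^ja_j$. As $t\downarrow0$, $u/v\to c$ on every cell. Apply Corollary 2. ∎

### A.3 Proofs for Section 6

Coordinates with $c_j=1$ can be deleted. Replacing $a_j$ by $1-a_j$ inverts $c_j$, up to a constant factor in $c$. We may thus assume that every $c_j>1$. Put

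$$\rho_j=1/c_j,\qquad M_j(z)=\frac{z+\rho_j}{1+\rho_jz}.$$

Then $\alpha_j=(1-\rho_j)/(1+\rho_j)$, and for $|t|<\pi$,

$$M_j(e^{it})=\exp\big(2i\arctan(\alpha_j\tan(t/2))\big).\tag{6}$$

We write $[z^n]$ for the coefficient of $z^n$.

**Proof of Theorem 7(1).** Let $\chi$ be the self-convolution of a smooth, even, nonnegative bump on $[-\frac12,\frac12]$, normalized by $\chi(0)=1$. It vanishes outside $(-1,1)$. Also $\chi(\xi)=\mathrm E_Te^{i\xi T}$ for a random variable $T$ with all moments finite.

**Step 1: Upper bound.** Let $\psi(\xi)=\int_\xi^\infty\chi\big/\int\chi$. It equals $1$ for $\xi\le-1$ and $0$ for $\xi\ge1$, and

$$\psi(\xi)-\psi(\xi')=-\frac1{\int\chi}\,\mathrm E_T\frac{e^{i\xi T}-e^{i\xi'T}}{iT}.\tag{7}$$

Put $F_a=\prod_jM_j^{a_j}$. On the cube,

$$c(a)F_a(z)=\prod_j\big(1+a_j(c_jM_j(z)-1)\big).$$

Since $c_jM_j(0)=1$, the coefficient of $z^n$ has degree at most $n$ in $a$. For $\Delta>0$, it follows that

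$$u(a)=c(a)\sum_{n\ge0}\psi\Big(\frac{n-S-\Delta}{\Delta}\Big)[z^n]F_a$$

has degree at most $S+2\Delta$.

The phase in (6) has derivative $\alpha_j/(1-(1-\alpha_j^2)\sin^2(t/2))$, which is within $\alpha_jt^2$ of $\alpha_j$ for $|t|\le1$. With $S_a=\sum_ja_j\alpha_j$, we get

$$|F_a(e^{it})-e^{iS_at}|\le2(1+S)|t|^3$$

for all real $t$, the case $|t|>1$ being trivial. Now $F_a(1)=1$ and $\psi((S_a-S-\Delta)/\Delta)=1$. Summing (7) against the geometrically decaying coefficients of $F_a$ gives

$$\Big|\frac{u(a)}{c(a)}-1\Big|\le\frac1{\int\chi}\,\mathrm E_T\frac{|F_a(e^{iT/\Delta})-e^{iS_aT/\Delta}|}{|T|}=O\Big(\frac{1+S}{\Delta^3}\Big).$$

Take $\Delta$ to be a large multiple of $(1+S)^{1/3}$, and rescale $u$.

**Step 2: Lower bound.** Suppose $c\le u\le\lambda c$ with $\deg u=d<S$, and put $\Delta=S-d$. Define

$$\omega_j(1;z)=\frac{(z+\rho_j)^2}{(1+\rho_j)^2z},\qquad\omega_j(0;z)=-\frac{\rho_j(z-1)^2}{(1+\rho_j)^2z}.$$

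Direct expansion gives three facts.

- On $|z|=1$, $\;|\omega_j(0;z)|+|\omega_j(1;z)|=1$.
- The sum $\omega_j(0;z)+\rho_j\omega_j(1;z)$ contains no positive power of $z$.
- At $z=e^{it}$, $\;\omega_j(0;z)+\omega_j(1;z)=1-\alpha_j^2+\alpha_j^2\cos t+i\alpha_j\sin t$. This is the symbol of the Lax–Wendroff scheme. By Taylor's theorem it is within $\alpha_j|t|^3/3$ of $e^{i\alpha_jt}$.

Consider the real function

$$w(a)=\sum_n\chi\Big(\frac{n-S}\Delta\Big)[z^n]\prod_j\omega_j(a_j;z)=\mathrm E_T\Big[e^{-iST/\Delta}\prod_j\omega_j(a_j;e^{iT/\Delta})\Big].$$

The first and third facts give $\sum|w|\le1$ and $\sum w\ge1-\zeta$, where $\zeta=S\,\mathrm E|T|^3/(3\Delta^3)$. The negative part of $w$ thus has mass at most $\zeta/2$.

Apply the second fact to each monomial of $u$. It shows that $\sum_a\frac{u(a)}{c(a)}\prod_j\omega_j(a_j;z)$ has no power above $z^d$. Since $\chi((n-S)/\Delta)=0$ for $n\le d$,

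$$0=\sum_aw(a)\frac{u(a)}{c(a)}\ge1-\zeta-(\lambda-1)\frac\zeta2 .$$

Hence $\zeta\ge2/(\lambda+1)$ and $\Delta=O(S^{1/3})$. ∎

**Proof of Theorem 7(2).** Let $u,v>0$ have degree at most $d$, with $c\le u/v\le\lambda c$.

**Step 1: Factor each stage.** Write $M_j(z^2)=b_j(z)b_j^-(z)$, where

$$b_j(z)=\frac{z-i\sqrt{\rho_j}}{1+i\sqrt{\rho_j}\,z},\qquad b_j^-(z)=\frac{z+i\sqrt{\rho_j}}{1-i\sqrt{\rho_j}\,z}.$$

Both have modulus $1$ on the unit circle. For $t\in[0,\pi]$, write $b_j(e^{it})=ie^{i\varphi_j(t)}$, with $\varphi_j$ continuous and $\varphi_j(\pi/2)=0$. Then $\varphi_j(\pi-t)=-\varphi_j(t)$, and

$$\varphi_j'(t)=\frac{1-\rho_j}{1+\rho_j-2\sqrt{\rho_j}\sin t}>0,\tag{8}$$

$$\varphi_j(\pi)-\varphi_j(0)=\pi+4\arctan\sqrt{\rho_j}=2\pi-2\arcsin\alpha_j.\tag{9}$$

The function $\varphi_j(|t|)$ on $[-\pi,\pi]$ is Lipschitz on the circle and has mean zero. It is therefore the boundary imaginary part of a function $g_j$ that is analytic in the disc, continuous on its closure, and has $g_j(0)=0$. Set

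$$w_j=i\sqrt{\rho_j}\,e^{g_j},\qquad y_j=w_j/b_j,\qquad y_j^-=c_jw_jb_j^-.$$

Then $y_j>0$ on the upper semicircle. Since $ib_j^-(e^{-it})=e^{-i\varphi_j(t)}$, we also have $y_j^->0$ on the lower semicircle. Moreover,

$$y_j(0)=y_j^-(0)=-1,\qquad y_j^-/y_j=c_jM_j(z^2).\tag{10}$$

**Step 2: Build two functions with a zero of order $k-d$.** Put $U=\prod_jb_j$ and

$$F=\sum_au(a)\prod_jw_j^{a_j}b_j^{1-a_j}=U\sum_au(a)\prod_jy_j^{a_j},\qquad G=\sum_av(a)\prod_j(y_j^-)^{a_j}.$$

Both are analytic in the disc and continuous on its closure. A monomial $\prod_{j\in J}a_j$ of $u$ contributes a multiple of $\prod_{j\in J}w_j\prod_{j\notin J}(w_j+b_j)$ to $F$. By (10), this vanishes at $0$ to order at least $k-d$. The same holds for $G$, using the factors $1+y_j^-$.

On the circle, let $m=\sum_av(a)c(a)\prod_j|w_j|^{a_j}>0$. Then $|F|\le\lambda m$ and $|G|\le m$. On the upper semicircle, $F/U$ is real and at least $m$. On the lower semicircle, $G=m$.

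**Step 3: Make each function dominate where its phase is known.** Let $L=1+S$, and choose $r\in(0,1)$ with $2r/(1-r^2)=L$. For a small constant $\xi=\xi(\lambda)>0$, put

$$N=\frac{\log(2\lambda)}{\arctan\xi},\qquad\Lambda(z)=e^{i\phi}\Big(\frac{1+rz}{1-rz}\Big)^{iN},\qquad H=F+\Lambda G.$$

Choose $\phi$ so that the angle between $F$ and $\Lambda G$ is at most $\pi/2$ at both $z=1$ and $z=-1$. Each requirement allows a closed semicircle of values of $e^{i\phi}$, so this is possible. On the circle,

$$|\Lambda(e^{it})|=e^{-N\arctan(L\sin t)},\qquad\arg\Lambda(e^{it})=\phi+N\operatorname{artanh}\frac{L\cos t}{\sqrt{1+L^2}}.\tag{11}$$

We split the circle into four arcs.

On the arc $\sin t\ge\xi/L$, we have $|\Lambda G|\le|F|/2$, so $\operatorname{Re}(H/U)>0$. By (8) and (9), $\arg H$ increases along it by at most $2\pi(k-R)+\pi$.

On the arc $\sin t\le-\xi/L$, we have $|F|\le|\Lambda G|/2$, so $\operatorname{Re}(H/\Lambda)>0$. By (11), $\arg H$ increases by at most $2N\operatorname{arsinh}L+\pi$.

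Two short arcs $|\sin t|\le\xi/L$ remain, centered at $\pm1$. We bound three phases on them.

- One of $y_j,y_j^-$ is positive. By (6) and (10), both have argument at most $2\alpha_j|\tan t|$ in absolute value. Since $u,v>0$, the arguments of $F/U$ and $G$ are $O(\xi)$.
- The formula (8) for the derivative of $\arg b_j$ holds on the whole circle and is at most $2\alpha_j$ here. So $\arg U$ varies by $O(\xi)$.
- By (11), $\arg\Lambda$ varies by at most $NL\sqrt{1+L^2}\,(\xi/L)^2=O(\xi\log(2\lambda))$.

Fix $\xi$ so small that the arguments of $F$ and $\Lambda G$ stay within $\pi/8$ of their values at the center of the arc. Both functions then lie in one sector of opening $3\pi/4$. So on each short arc, $H\ne0$ and its argument changes by less than $\pi$.

**Step 4: Count zeros.** The function $H$ has no zeros on the circle and has a zero of order at least $k-d$ at $0$. The argument principle gives

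$$2\pi(k-d)\le2\pi(k-R)+2N\operatorname{arsinh}(1+S)+4\pi .$$

Since $S\le\pi R$, this is the claimed bound. ∎

The upper bound needs a univariate lemma.

**Lemma 9.** *Fix $\theta>0$ and $\lambda>1$. Let $\alpha=\tanh(\theta/2)$, $b=\sqrt{1-\alpha^2}$ and $0<\epsilon<\min(b,1-b)$. For all large integers $m$, there are real polynomials $u,v$ of degree at most $(\frac1\pi\arcsin\alpha+5\epsilon)m$ such that*

$$v(x)>0,\qquad e^{m\theta x/2}\le u(x)/v(x)\le\lambda e^{m\theta x/2}$$

*on the grid $\Gamma=\{-1+2l/m:0\le l\le m\}$ and on the interval $I=[-b+\epsilon,b-\epsilon]$.*

**Proof.** Put $n=m/2$.

**Step 1: A density with linear potential.** Define

$$\sigma(t)=\begin{cases}\dfrac2\pi\arctan\dfrac{\alpha t}{\sqrt{b^2-t^2}},&|t|<b,\\[2mm] \operatorname{sign}t,&b\le|t|\le1,\end{cases}\qquad V(x)=-\int_{-1}^1\sigma(t)\log|x-t|\,dt.$$

With the principal branch $Q(z)=\sqrt{1-b^2/z^2}$, let

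$$\Psi(z)=\log\frac{Q(z)+\alpha}{Q(z)-\alpha}-\theta .$$

This function is analytic off $[-1,1]$, vanishes at infinity, and is bounded except for logarithmic singularities at $\pm1$. Its boundary values satisfy $\operatorname{Im}\Psi(x+i0)=-\pi\sigma(x)$. Cauchy's formula gives $\Psi(z)=\int\sigma(t)(z-t)^{-1}dt$, and hence

$$V'(x)=\theta-\log\Big|\frac{Q+\alpha}{Q-\alpha}\Big| .$$

The boundary value of $Q$ is imaginary for $0<|x|<b$ and lies in $(0,\alpha)$ for $b<x<1$. Since $V(0)=0$, we get $V(x)=\theta x$ on $[-b,b]$. We also get, for some $\gamma>0$,

$$V(x)\le\theta x-\gamma\quad\text{on }[b+\epsilon,1].\tag{12}$$

Integration by parts gives

$$\int_0^1\sigma=1-\frac2\pi\int_0^b\frac{\alpha t\,dt}{(1-t^2)\sqrt{b^2-t^2}}=\frac2\pi\arcsin\alpha .$$

**Step 2: Discretize.** Choose $\lfloor\frac n2\int_0^b\sigma\rfloor$ points $t_l\in[0,b]$ such that mass $2/n$ at each point converges weakly to $\sigma(t)\,dt$ on $[0,b]$. For a small fixed $\tau>0$, put

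$$v_0(x)=\prod_{y\in\Gamma,\;y>b}(y-x)\prod_l\big((x-t_l)^2+\tau^2\big),\qquad u_0(x)=v_0(-x).$$

Their degree is at most $\frac m\pi\arcsin\alpha+1$.

Define $V_\tau$ like $V$, but with kernel $\log|x+i\tau-t|$ for $|t|<b$. Then $|V_\tau-V|\le\frac12\int_{\mathbb R}\log(1+\tau^2/t^2)\,dt=\pi\tau$. On $I$, write

$$\theta x-\tfrac1n\log(u_0/v_0)=g_1+g_2,\qquad g_1=V-V_\tau,\quad g_2=V_\tau-\tfrac1n\log(u_0/v_0).$$

Since $\sigma$ is analytic on $(-b,b)$, the function $\Phi(z)=-\int_{-b}^b\sigma(t)\log(z-t)\,dt$ continues analytically from the upper half-plane across that interval. We have $g_1(x)=\operatorname{Re}(\Phi(x)-\Phi(x+i\tau))$. So $g_1$ extends analytically to a complex neighborhood of $I$ that does not depend on $\tau$, and is $O(\tau)$ there. For fixed $\tau$, weak convergence shows that $g_2$ extends to some neighborhood of $I$ and tends to $0$ uniformly there.

**Step 3: Remove the small analytic errors.** Suppose $g$ is real on $I$ and analytic, with $|g|\le\omega$, in a given neighborhood of $I$. In this step, constants depend only on $I$ and that neighborhood. Bernstein's theorem on approximation of analytic functions gives a real polynomial $q_0$ of degree $O(\omega n)$ within $e^{-2\omega n}$ of $e^{ng/2}$ on $I$. Chebyshev's growth bound gives $|q_0|\le e^{O(\omega n)}$ on $[-1,1]$. Thus $q_0^2+e^{-2\omega n}$ equals $(1+o(1))e^{ng}$ on $I$, and its logarithm is $O(\omega n)$ on $[-1,1]$.

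Apply this to $g_1$, choosing $\tau<\gamma/(4\pi)$ small enough. Then apply it to $g_2$, with $\omega$ as small as needed. The product of the two corrections is a polynomial $q$ of degree at most $\epsilon n$, with $e^{-\gamma n/4}\le q\le e^{\gamma n/4}$ on $[-1,1]$. For $u_1=qu_0$, we have $u_1/v_0=(1+o(1))e^{n\theta x}$ on $I$.

**Step 4: Correct the outer grid points.** Let $\Gamma_1=\Gamma\cap[b+\epsilon,1]$. Uniformly for $y\in\Gamma_1$,

$$\tfrac1n\log|u_0(y)/v_0'(y)|=V_\tau(y)+o(1).$$

Indeed, the only singular contribution is a Riemann sum of $\log|y-t|$ with $t=y$ omitted. By monotonicity on each side of $y$, its error is $O(\log n/n)$. By (12), the numbers

$$\zeta_y=e^{-n\theta y}\frac{u_1(y)}{v_0'(y)},\qquad\zeta_y^-=e^{-n\theta y}\frac{v_0(-y)}{u_1'(-y)}$$

have modulus at most $e^{-\gamma n/2+o(n)}$. Define

$$v_2=v_0\Big(1+\sum_{y\in\Gamma_1}\frac{\zeta_y}{x-y}\Big),\qquad u_2=u_1\Big(1+\sum_{y\in\Gamma_1}\frac{\zeta_y^-}{x+y}\Big).$$

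These are polynomials of the same degrees as $v_0$ and $u_1$. For $y\in\Gamma_1$, we have $v_2(y)=e^{-n\theta y}u_1(y)>0$ and $u_2(y)=(1+o(1))u_1(y)$. Likewise $u_2(-y)=e^{-n\theta y}v_0(-y)>0$ and $v_2(-y)=(1+o(1))v_0(-y)$. On $I$, both brackets are $1+o(1)$. Thus $v_2>0$ and $u_2/v_2=(1+o(1))e^{n\theta x}$ on $I\cup\Gamma_1\cup(-\Gamma_1)$.

**Step 5: Correct the remaining grid points.** They form a set $\Gamma_0$ of size at most $2\epsilon m+2$. Let $Z(x)=\prod_{y\in\Gamma_0}(x-y)^2$, and let $P$ interpolate $e^{n\theta x}$ on $\Gamma_0$. For large $m$, and then sufficiently small $t>0$, the polynomials

$$u=\sqrt\lambda\,(Zu_2+tP),\qquad v=Zv_2+t$$

satisfy the required inequalities. Their degrees are at most $(\frac1\pi\arcsin\alpha+4.5\epsilon)m+5$. ∎

**Proof of Theorem 7(3).** Write $\theta_j=\log c_j$ and $R_j=\frac1\pi\arcsin\tanh(\theta_j/2)$, so that $R=\sum_jR_j$. Fix a large integer $N$. We split $c$ into boundedly many factors and multiply their approximants. Each use of Lemma 9 has accuracy $\lambda^{1/(N^3+1)}$ and some $\epsilon\le N^{-2}$.

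*Stages with $\theta_j>N$.* Put half of the factors $c_j^{a_j}$ in the numerator, and the reciprocals of the rest in the denominator. Each is affine on the cube, so this is exact. Since $R_j\to\frac12$ as $\theta_j\to\infty$, the degree is at most $(1+o_N(1))\sum R_j+1$, summed over these stages. Here $o_N(1)\to0$ as $N\to\infty$.

*Stages with $1/N\le\theta_j\le N$.* Round $\theta_j$ down to a multiple of $N^{-2}$. This leaves at most $N^3$ classes. For a class of size $m$, apply Lemma 9 on the grid, with $x=\frac2m\sum a_j-1$. A class too small for the lemma is represented exactly in bounded degree. Since $R_j=\Omega(1/N)$ here, the total degree is at most $(1+O(1/N))\sum R_j+O_{N,\lambda}(1)$.

*Stages with $\theta_j<1/N$, and the rounding remainders.* Together they contribute $e^{\ell(a)}$, where $\ell$ is linear with values in $[0,B]$ and

$$B\le\sum_{\theta_j<1/N}\theta_j+O(R/N).$$

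Apply Lemma 9 on $I$, with $\theta=1/N$ and $x=(2\ell-B)/(m\theta)$. Take $m=\lceil B/(\theta(b-\epsilon))\rceil$, increased to a constant if the lemma requires it. The degree is at most $(1+O(1/N))B/(2\pi)+O_{N,\lambda}(1)$. For these stages, $\theta_j/(2\pi)=(1+O(N^{-2}))R_j$.

Adding the three contributions gives $\operatorname{rdeg}_\lambda(c)\le(1+o_N(1))R+O_{N,\lambda}(1)$. Let $R\to\infty$ and then $N\to\infty$. ∎

### A.4 Proofs for Section 7

**Proof of Theorem 8.** With $f=h-h^*$, the excess error on $D$ lies between $(1-2\delta)\mathrm E|f|$ and $\mathrm E|f|$.

*Part 1.* Take $u\propto t+c_0\sum_ja_j$ and $v\propto t+\sum_ja_j$, normalized by (1). For a small constant $t>0$, the proof of Corollary 2 places $u\beta_p/(v\beta_n)$ in $[\sqrt\kappa/K,\,K/\sqrt\kappa]$. Both normalizing constants are $\Theta(m)$, where $m=1+\mathrm E\sum_jA_j\le k+1$. Consequently,

$$|u\beta_p\eta-v\beta_n(1-\eta)|=\Omega(1/m).$$

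The nonconstant coefficients of $u$ and $v$ sum to $O(k/m)$. For an $\epsilon$-solution, identity (4) therefore holds up to $O(\epsilon k/m)$, and $\operatorname{gain}(h)\ge-\epsilon$. Hence $\mathrm E|f|=O(\epsilon m+\epsilon k)=O(k\epsilon)$.

*Part 2.* Fix $\lambda$ with $K^2<\lambda<\max(c_0,1/c_0)$, and let $d_0=\deg_\lambda(c)-1$. By (5), $d_0=\Omega(\sqrt k)$. Strictly separate the subspace $\{p/c:\deg p\le d_0\}$ from the box of functions with values in $[1,\lambda]$. This gives a function $w$ orthogonal to the subspace, whose positive and negative parts satisfy

$$\sum w^++\sum w^-=1,\qquad\sum w^+>\lambda\sum w^-.$$

Put $r=(1-K^{-1/2})/2$. Let $\mu$ be the mixture of the point mass at $0$, the distribution $|w|$ and the uniform distribution, with weights $K^{-1/2},r,r$. Then $\kappa\ge\sqrt K$. Take i.i.d. noise and $\Pr(h^*=1\mid A)=\frac12$.

Set $x=-w/(\mu\beta_n)$ and $t=\frac12\delta r\min_a\beta_n(a)$, so that $t|x|\le\delta/2$. Define $h$ by

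$$f=\frac{2tx^+}\delta\ \text{ on }\{h^*=0\},\qquad f=-\frac{2tx^-}{1-\delta}\ \text{ on }\{h^*=1\}.$$

Then $\mathrm E[fY\mid A]=tx$ and $\mathrm E[f(1-Y)\mid A]=t(Kx^+-x^-/K)$. Orthogonality gives $\mathrm E[f\beta_pYp]=0$ whenever $\deg p\le d_0$. So $h$ is feasible at every order $d\le d_0$, and

$$\operatorname{gain}(h)=t\Big(\frac1K\sum w^+-K\sum w^-\Big)\ge\frac{t(\lambda-K^2)}{K(1+\lambda)}.$$

An optimal classifier $\tilde h$ has at least this gain, and $\operatorname{gain}(\tilde h)\le\mathrm E|\tilde h-h^*|$. Its excess error on $D$ is therefore bounded below by a positive constant independent of $k$. ∎
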